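# REPLICATION IN NONPARAMETRIC BINARY REGRESSION: WHEN PRIOR MASS ALONE MAKES BAYES ESTIMATES CONVERGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response $Y$ has $P\{Y=1\mid\xi\}=f(\xi)$, where $f$ is an arbitrary measurable function of infinitely many binary covariates. Among nonsequential designs with uniform marginals, we characterize those under which *every* prior is $L_2$-consistent, in probability, at *every* $f$ in its Kullback–Leibler support. The covariate values used more than once must form an $\varepsilon$-net for every subexponential family of sets. If the numbers of replicates follow Zipf's law, the ordinary posterior of every prior attains the rate given by its prior mass, up to a factor $\log n$, with no entropy or tail condition. The least possible loss is found exactly. For priors with prior-mass rate $\varepsilon$, the minimax squared-error risk over all sequential plans is asymptotic to $\varepsilon^2\log^2(1/\varepsilon)$, provided $\varepsilon\to0$ and $n\varepsilon^2/\log\log n\to\infty$. The Zipf design also gives confidence balls which are honest for all measurable $f$, and which adapt to the error of an independent pilot estimate down to radius $(\log n)/\sqrt n$.

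*Key words and phrases.* Consistency, Bayes estimates, binary regression, replication, Zipf's law, honest confidence sets.

## 1. Introduction

Suppose a trial can pay for $n$ observations. Observation $t$ is made at a covariate value $\xi_t$, an infinite string of 0's and 1's, and produces a response $Y_t\in\{0,1\}$. A covariate value may be used more than once. Given the covariates, the responses are independent, with

$$P_f\{Y_t=1\mid \xi_1,\dots,\xi_n\}=f(\xi_t).\tag{1.1}$$

The data will go to Bayesians whose priors the experimenter does not know. Can the trial be laid out so that all of them learn $f$, provided only that they have not ruled it out?

For the balanced design of Diaconis and Freedman (1993), the answer is no. Their prior picks $k$ at random and gives independent uniform success probabilities to the $2^k$ patterns of the first $k$ covariates. It is inconsistent at $f\equiv1/2$ when the law of $k$ has a long tail. In the remark after their Lemma 3.8, they trace the failure to a simple fact: one toss cannot distinguish a coin of random bias from a coin with the average bias.

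The usual response to such examples is to restrict the prior. Here the prior is left alone and the design is changed. We find exactly which designs protect all priors, and what the protection costs.

Let $\lambda$ be fair coin-tossing measure on $C_\infty=\{0,1\}^\infty$. Any other nonatomic standard probability space would do, by isomorphism. A *cell of order $k$* is a set obtained by fixing the first $k$ coordinates. Let $\Theta$ be the set of Borel functions from $C_\infty$ to $[0,1]$. Write $\|\cdot\|_p$ for the $L_p(\lambda)$ norm, and drop the subscript when $p=2$. A prior $\pi$ is the law of a jointly measurable random function $h\in\Theta$.

The likelihood is $p_h=\prod_t h(\xi_t)^{Y_t}(1-h(\xi_t))^{1-Y_t}$. Put $p_\pi=\int p_h\,\pi(dh)$. The posterior is $\tilde\pi_n(dh)=p_h\,\pi(dh)/p_\pi$, and is set equal to $\pi$ if $p_\pi=0$. Its risk is

$$R_n(\pi,f)=E_f\int\|h-f\|^2\,\tilde\pi_n(dh).\tag{1.2}$$

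This also bounds the risk of the posterior mean. Call $\pi$ *consistent at $f$* if $R_n(\pi,f)\to0$. Equivalently, the posterior mass of every $L_2$ neighborhood of $f$ tends to 1 in probability.

The mass that $\pi$ puts near $f$ is measured by

$$a_n=a_n(\pi,f)=-\log\int e^{-nK(f,h)}\,\pi(dh),\tag{1.3}$$

where

$$K(f,h)=\int\Big[f\log\frac fh+(1-f)\log\frac{1-f}{1-h}\Big]d\lambda .$$

For every $\delta>0$ we have $a_n\le n\delta-\log\pi\{h:K(f,h)\le\delta\}$. The function $f$ is in the *Kullback–Leibler support* of $\pi$ if all these sets have positive mass, which happens if and only if $a_n=o(n)$. We call $\sqrt{a_n/n}$ the *prior-mass rate*.

A *design* of size $n$ is a joint law for $\xi_1,\dots,\xi_n$ under which each $\xi_t$ has law $\lambda$. The dependence is arbitrary, and designs of different sizes need not be related. Let $D_n$ be the random set of values that occur at least twice among $\xi_1,\dots,\xi_n$.

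**(1.4) Definition.** A sequence of designs has the *net property* if the following holds for every $\varepsilon>0$. Whenever $\mathcal A_n$ are finite families of Borel sets of measure at least $\varepsilon$, with $\log|\mathcal A_n|=o(n)$,

$$P\{D_n\text{ meets every }A\in\mathcal A_n\}\to1 .$$

**(1.5) Theorem.** (a) *If the designs have the net property, every prior is consistent at every $f$ in its Kullback–Leibler support.*

(b) *If they do not, then for every $f$ bounded away from 0 and 1 there is a discrete prior which is inconsistent at $f$, although its Kullback–Leibler support is all of $\Theta$.*

In a *replicate design*, subjects have independent covariates with law $\lambda$, and subject $i$ is observed a preassigned number $r_i$ of times. Such designs have the net property if and only if $\liminf n^{-1}\#\{i:r_i\ge2\}>0$. Thus two observations per subject protect every prior. One observation per subject does not, and neither do $r$ observations per subject if $r\to\infty$.

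Rates of convergence call for very unequal replication. Let $n\ge2$ and $H=1+\log n$. The *Zipf design* is the replicate design with

$$r_i=\Big\lfloor\frac{n}{iH}\Big\rfloor\qquad\text{for }1\le i\le n/H.\tag{1.6}$$

These numbers add up to at most $n$. Here and below, any observations left over go to new subjects, one apiece.

**(1.7) Theorem.** (a) *In the Zipf design, for every prior $\pi$ and every $f\in\Theta$,*

$$R_n(\pi,f)\le38\,(1+\log n)^2\,\frac{a_n(\pi,f)+1}{n}.$$

(b) *Conversely, suppose a replicate design of size $n$ satisfies $R_n\le\Gamma(a_n+1)/n$ for all $\pi$ and $f$, where $\Gamma\ge1$. Then, for an absolute constant $c>0$,*

$$\frac{c\,n}{\Gamma r}\le\#\{i:r_i\ge r\}\le\frac nr\qquad\text{for }1\le r\le cn/\Gamma^2 .$$

So a replicate design that loses only powers of $\log n$ must obey Zipf's law up to powers of $\log n$. Part (a) assumes nothing about the prior, and $f$ need not be in its support. Proposition 4.3 extends it to other kinds of responses.

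Could a cleverer experiment remove the logarithm? A *sequential plan* chooses each $\xi_t$ anywhere in $C_\infty$, as a measurable function of a random seed and the earlier responses. Given the past, $Y_t$ is then 1 with chance $f(\xi_t)$. The likelihood is still $p_h$, and designs are a special case. Let

$$R^*(n,\varepsilon)=\inf\ \sup\,\{R_n(\pi,f):a_n(\pi,f)\le n\varepsilon^2\},\tag{1.8}$$

the infimum being over sequential plans with $n$ observations. The plan may depend on $n$ and $\varepsilon$, but not on $\pi$ or $f$.

**(1.9) Theorem.** (a) *If $n\to\infty$, $\varepsilon\to0$ and $n\varepsilon^2/\log\log n\to\infty$, then*

$$R^*(n,\varepsilon)=(1+o(1))\,\varepsilon^2\log^2(1/\varepsilon).$$

*Replicate designs attain this value asymptotically.*

(b) *Let $1\le p<2$ and $n\varepsilon^2\ge1$. There is a replicate design, depending on $n$, $\varepsilon$ and $p$, such that*

$$E_f\int\|h-f\|_p^p\,\tilde\pi_n(dh)\le C_p\,\varepsilon^p\qquad\text{whenever }a_n(\pi,f)\le n\varepsilon^2 .$$

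*The constant $C_p$ depends only on $p$.*

In $L_2$, then, dropping every condition except prior mass multiplies the rate by $\log(1/\varepsilon)$, with constant 1. Watching the responses as they arrive does not help. In $L_1$, a design tuned to $\varepsilon$ loses only a constant factor.

The Zipf design also makes it possible to check an estimate. In the next theorem $u$ is any fixed function, for instance a Bayes estimate computed from independent data.

**(1.10) Theorem.** *Fix $0<\alpha<1$.*

(a) *In the Zipf design there are statistics $\hat\rho(u)$ such that, for all $f,u\in\Theta$,*

$$P_f\{\|f-u\|\le\hat\rho(u)\}\ge1-\alpha\tag{1.11}$$

*and*

$$E_f\,\hat\rho(u)^2\le72\|f-u\|^2+45\Big(1+\log\frac1\alpha\Big)\frac{(1+\log n)^2}{n}.$$

(b) *There is a $b=b(\alpha)>0$ with the following property for all large $n$. Take any sequential plan that does not depend on $u$, and any jointly measurable $\hat\rho$ satisfying (1.11) for all $f$ and $u$. Then, for some $f$,*

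$$P_f\{\hat\rho(f)\ge b(\log n)/\sqrt n\}\ge(1-\alpha)/2 .$$

For comparison, in the normal model with one observation at each of $n$ points, honest balls have radius at least of order $n^{-1/4}$; see Li (1989) and Robins and van der Vaart (2006). For binary responses without repeated covariates, Barber (2020) shows that distribution-free confidence intervals cannot in general shrink to a point.

The positive results all require conditionally independent responses at exactly equal covariates, which not every study can supply. The priors in the converse statements are built for the purpose. Those behind Theorems 1.7(b) and 1.9(a) depend on $n$.

Section 2 has some preliminary estimates. Theorem 1.5 is proved in Section 3 and Theorem 1.7 in Section 4. The upper bounds of Theorem 1.9 are in Section 5 and the lower bound is in Section 6. Section 7 proves Theorem 1.10.

We turn to earlier work. Schwartz (1965) proved consistency from prior mass together with exponentially powerful tests. For strong neighborhoods such tests generally do not exist, and prior mass is not enough; see Barron (1988) and Barron, Schervish and Wasserman (1999). The proof of Theorem 1.5(b) adapts the idea of their counterexamples. The general rate theorems of Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001) therefore add entropy and tail conditions. In binary regression, particular families of priors are treated by Diaconis and Freedman (1993, 1995), Coram and Lalley (2006) and Ghosal and Roy (2006).

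Prior mass does suffice if Bayes' rule is altered by raising the likelihood to a power less than 1. See Walker and Hjort (2001), Zhang (2006) and Bhattacharya, Pati and Yang (2019). The present results concern the unaltered rule. Lemma 2.1 is known; see Haussler and Opper (1997) and Barron (1998). Lemma 2.2 is a change-of-measure argument of the kind used by Zhang.

Testing fit with replicates is classical. Carpentier, Klopp, Löffler and Nickl (2018) and Lee and Barber (2021) use repeated covariates to build confidence sets. Given the test based on products of paired residuals, Theorem 1.5(a) for independent pairs follows from Schwartz's theorem. The term "$\varepsilon$-net" is used in the sense of Haussler and Welzl (1987). Dividing a budget between many coarse probes and a few precise ones is Levin's work investment strategy in property testing; see Goldreich (2017). The threshold used in Section 6 is the one for detecting sparse mixtures, as in Ingster (1997) and Donoho and Jin (2004). To our knowledge, the characterization of designs, the prior-free risk bounds and the minimax results are new.

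## 2. Some estimates

In this section the data come from a design of size $n$, and $a_n<\infty$.

**(2.1) Lemma.** $E_f\log(p_f/p_\pi)\le a_n$ *and* $E_f\log^+(p_f/p_\pi)\le a_n+1$.

*Proof.* Each $\xi_t$ has law $\lambda$, so $E_f\log(p_f/p_h)=nK(f,h)$. The measure $Q(dh)=e^{a_n-nK(f,h)}\pi(dh)$ is a probability under which $K(f,\cdot)$ is integrable. By Jensen's inequality,

$$\log(p_f/p_\pi)\le a_n+\int\big[\log(p_f/p_h)-nK(f,h)\big]\,Q(dh).$$

The negative part of $\log(p_f/p_h)$ is at most $p_h/p_f$, whose expectation is at most 1. So Fubini's theorem applies, and the integral has mean 0. In the same way, the negative part of $\log(p_f/p_\pi)$ has mean at most 1. □

**(2.2) Lemma.** *Let $V$ be a bounded statistic and $\ell$ a bounded measurable function of $h$. Both may depend on $f$. If $E_he^{-V}\le e^{-\ell(h)}$ for all $h$, then*

$$E_f\int\ell\,d\tilde\pi_n\le a_n+E_fV .$$

*Proof.* By Jensen's inequality,

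$$\int\ell\,d\tilde\pi_n\le\log\int e^{\ell}\,d\tilde\pi_n=\log\int e^{\ell(h)-V}\frac{p_h}{p_f}\,\pi(dh)+V+\log\frac{p_f}{p_\pi}.$$

The last integral has $P_f$-mean at most 1, so its logarithm has mean at most 0. Now use Lemma 2.1. □

Let $Y$ and $Y'$ be two responses at the same covariate value $x$, and put $Z=(Y-f(x))(Y'-f(x))$. Under $P_h$, the conditional mean of $Z$ is $(h(x)-f(x))^2$. Since $-1/4\le Z\le1$, the lemma of Hoeffding (1963) gives

$$E\,e^{-tZ}\le\exp(-t\,EZ+t^2/4).\tag{2.3}$$

This holds with or without conditioning on $x$.

**(2.4) Corollary.** *If a replicate design has $m\ge1$ subjects with $r_i\ge2$, then $R_n(\pi,f)\le\sqrt{a_n/m}$ for all $\pi$ and $f$.*

*Proof.* Form one $Z$ for each of these subjects, and let $V$ be $t$ times their sum. By (2.3), Lemma 2.2 applies with $\ell(h)=mt\|h-f\|^2-mt^2/4$. Also $E_fV=0$. Hence $R_n\le a_n/(mt)+t/4$. Minimize over $t>0$. □

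For the prior of Diaconis and Freedman, $a_n=O(\log n)$ at $f\equiv1/2$. So consistency there is assured, whatever the law of $k$, as soon as $m/\log n\to\infty$.

In a replicate design, an *alarm* for subject $i$ is an event determined by that subject's covariate and responses. Each subject has at most one alarm. Let $N$ be the number of alarms that occur.

**(2.5) Corollary.** *For $t>0$,*

$$(1-e^{-t})\,E_f\int(E_hN)\,\tilde\pi_n(dh)\le a_n+t\,E_fN .$$

*Proof.* The alarms are independent under $P_h$, so

$$E_he^{-tN}\le\exp\{-(1-e^{-t})E_hN\}.\tag{2.6}$$

Use Lemma 2.2 with $V=tN$. □

Three elementary inequalities will be used repeatedly. If $\bar Y$ is the average of $r$ tosses of a $\theta$-coin, Hoeffding's inequality says

$$P\{|\bar Y-\theta|\ge z\}\le2e^{-2rz^2}.\tag{2.7}$$

If $i_0$ is a positive integer and $\tau>0$, then

$$\#\{i\ge i_0:i\tau<z\}\ge z/\tau-i_0 .\tag{2.8}$$

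Finally,

$$-\log(1+z)\le-z+z^2\qquad\text{for }z\ge-1/2 .\tag{2.9}$$

## 3. Proof of Theorem 1.5

The first step turns the net property into an exponential bound, uniform over all large sets.

**(3.1) Lemma.** *Assume the net property, and fix $0<\varepsilon<1$. There are $c\in(0,1]$ and events $G_n$, determined by the covariates, such that for all large $n$ we have $P(G_n)\ge1-\varepsilon$ and*

$$E\big[1_{G_n}2^{-|D_n\cap A|}\big]\le e^{-cn}\qquad\text{whenever }\lambda(A)\ge4\varepsilon .$$

*Proof.* There is a $c\in(0,1]$ with the following property for all large $n$: given at most $e^{cn}$ sets of measure at least $\varepsilon$, the chance that $D_n$ meets them all is at least $1-\varepsilon$. Otherwise, counterexamples with $c=1/j$ at sample sizes $n_j\uparrow\infty$ would contradict Definition 1.4.

Start with $G$ equal to the whole sample space. If some $A$ with $\lambda(A)\ge\varepsilon$ has $P(G\cap\{D_n\cap A=\emptyset\})>e^{-cn}$, remove the event $\{D_n\cap A=\emptyset\}$ from $G$, and repeat. The process stops after fewer than $e^{cn}$ steps. Call the result $G_n$. By the choice of $c$, $P(G_n)\ge1-\varepsilon$. By the stopping rule,

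$$P(G_n\cap\{D_n\cap A=\emptyset\})\le e^{-cn}\qquad\text{whenever }\lambda(A)\ge\varepsilon .\tag{3.2}$$

Now let $\lambda(A)\ge4\varepsilon$. Keep each cell of order $k$ independently with probability $1/2$, and let $A'$ be the part of $A$ in the kept cells. Given the covariates, $A'$ misses $D_n$ with probability at least $2^{-|D_n\cap A|}$. So (3.2) gives

$$E\big[1_{G_n}2^{-|D_n\cap A|}\big]\le e^{-cn}+P\{\lambda(A')<\varepsilon\}.$$

The variable $\lambda(A')$ has mean at least $2\varepsilon$ and variance at most $2^{-k}$. Let $k\to\infty$. □

**Claim (a).** Fix $\varepsilon$, take $c$ and $G_n$ from Lemma 3.1, and put $t=c\varepsilon$. For each $x\in D_n$, form $Z_x$ as in (2.3) from the first two responses at $x$. Let $V=t\sum_{x\in D_n}Z_x$. Under $P_f$, this statistic has mean 0 and variance at most $n$.

Let $\Theta_\varepsilon=\{h:\|h-f\|^2>5\varepsilon\}$. If $h\in\Theta_\varepsilon$, the set $A=\{(h-f)^2\ge\varepsilon\}$ has measure at least $4\varepsilon$. Condition on the covariates, and use (2.3) with $|D_n|\le n/2$. Then use Jensen's inequality, noting that $t\varepsilon\le1$:

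$$E_h[1_{G_n}e^{-V}]\le e^{nt^2/8}E\big[1_{G_n}e^{-t\varepsilon|D_n\cap A|}\big]\le e^{nt^2/8}\Big(E\big[1_{G_n}2^{-|D_n\cap A|}\big]\Big)^{t\varepsilon}\le e^{-7nt^2/8}.$$

Now write

$$1_{G_n}\tilde\pi_n(\Theta_\varepsilon)=\Big[\int_{\Theta_\varepsilon}1_{G_n}e^{-V}\frac{p_h}{p_f}\,\pi(dh)\Big]\cdot e^{V}\cdot\frac{p_f}{p_\pi}.$$

The bracket has mean at most $e^{-7nt^2/8}$. Each of the other two factors is below $e^{nt^2/4}$ with probability tending to 1. For $e^V$ this is Chebyshev's inequality. For $p_f/p_\pi$ it follows from Lemma 2.1, because $a_n=o(n)$.

Thus $1_{G_n}\tilde\pi_n(\Theta_\varepsilon)\to0$ in probability, and $\limsup R_n\le6\varepsilon$. Since $\varepsilon$ was arbitrary, (a) is proved.

**Claim (b).** There are $\varepsilon,\beta>0$, families $\mathcal A_n$ as in Definition 1.4, and an infinite set $\mathcal N$ of sample sizes, such that for $n\in\mathcal N$ the chance that $D_n$ misses some $A\in\mathcal A_n$ is at least $2\beta$. Suppose $\kappa\le f\le1-\kappa$ with $\kappa>0$.

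For $n\in\mathcal N$, choose $k$ so large that distinct covariate values fall in distinct cells of order $k$ with probability at least $1-\beta$. Define a prior $\nu_n$ with finite support as follows. Pick $A$ uniformly from $\mathcal A_n$, give the cells of order $k$ independent fair signs, and put

$$h(x)=f(x)\pm(\kappa/2)1_A(x),$$

using the sign of the cell that contains $x$. Every such $h$ has $\|h-f\|^2\ge\kappa^2\varepsilon/4$.

Suppose the distinct values do fall in distinct cells, and $A$ misses $D_n$. Then each sign enters $p_h$ at most once, and the average of $p_h$ over the signs is $p_f$. Therefore, with probability at least $\beta$,

$$p_{\nu_n}/p_f\ge1/|\mathcal A_n| .\tag{3.3}$$

Next we supply the support. Let $v$ range over the functions of finitely many covariates with rational values in $(0,1)$. By martingale convergence, $\inf_vK(u,v)=0$ for every $u\in\Theta$. For rational $b\in(0,\kappa)$, change $v$ to $f+b$ on the set $\{|v-f|<b\}$. This moves $v$ by at most $2b$ in the sup norm. List the resulting functions as $f_1,f_2,\dots$. Then $\inf_lK(u,f_l)=0$ for all $u$, and $|f_l-f|\ge b_l>0$ everywhere.

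The Hellinger affinity of a $\theta$-coin and a $\theta'$-coin is at most $\exp\{-(\theta-\theta')^2/2\}$. Hence $E_f(p_{f_l}/p_f)^{1/2}\le\exp(-nb_l^2/2)$. Since $\log|\mathcal A_n|=o(n)$, we can choose $n_1<n_2<\cdots$ in $\mathcal N$ so that, at sample size $n_j$,

$$P_f\Big\{\sum_{l\le j}p_{f_l}/p_f>q_j\Big\}\le\frac1j,\qquad\text{where }q_j=\frac{4^{-j}}{|\mathcal A_{n_j}|}.$$

Let $w_1=1/2$, and $w_l=2^{-l}\min_{j<l}(q_j/j)$ for $l\ge2$. By Markov's inequality, $\sum_{l>j}w_lp_{f_l}/p_f>q_j$ also has probability at most $1/j$. Let $\pi$ be proportional to

$$\sum_lw_l\,\delta_{f_l}+\sum_j2^{-j}\nu_{n_j},$$

where $\delta_u$ is point mass at $u$. Its Kullback–Leibler support is $\Theta$.

At sample size $n_j$, with probability at least $\beta-2/j$, the first sum contributes at most $2q_j$ to the integrated likelihood ratio, while the second contributes at least $2^jq_j$ by (3.3). Hence $\limsup R_n\ge\beta\kappa^2\varepsilon/4$. □

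**Examples.** Consider replicate designs in which $m=m_n$ subjects have $r_i\ge2$. The chance that $D_n$ misses some member of $\mathcal A_n$ is at most $|\mathcal A_n|e^{-\varepsilon m}$. So the net property holds if $\liminf m/n>0$.

Suppose instead that $m/n\to0$ along a subsequence. Choose $k$ with $2(m+1)\le2^k<4(m+1)$, and let $\mathcal A_n$ consist of all unions of half the cells of order $k$. Then $\log|\mathcal A_n|=o(n)$ along the subsequence, and $D_n$ always misses a member. This proves the assertion after Theorem 1.5.

With dependent covariates, the number of repeats does not settle the matter. Take $2^k$ subjects, one in each cell of order $k$, list them in random order, and observe each twice. If the covariates after the $k$th are independent from subject to subject, as in Diaconis and Freedman (1993), then $A$ is missed with probability at most $\exp\{-2^k\lambda(A)\}$. The net property holds along $n=2^{k+1}$. If all subjects share the same later covariates, it fails, because $\{x:x_{k+1}=0\}$ is missed half the time.

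## 4. Proof of Theorem 1.7

Informally, subject $i$ of the Zipf design can detect a squared discrepancy of order $i\tau$, where $\tau$ is about $(\log n)^2/n$. These thresholds are equally spaced. So the expected number of subjects who detect something is a Riemann sum for $\|h-f\|^2/\tau$.

To make this precise, let $x_i$ be the covariate of subject $i\le n/H$, and $\bar Y_i$ the average response. Put

$$b_i^2=\frac{\log(2n)}{2r_i},\qquad\tau=\frac{H\log(2n)}{2n}\le\frac{H^2}{2n}.$$

By (1.6), $i\tau\le b_i^2\le2i\tau$. By (2.7),

$$P_h\{|\bar Y_i-h(x_i)|>b_i\mid x_i\}\le1/n .\tag{4.1}$$

For $u\in\Theta$, let $N(u)$ be the number of $i\le n/H$ with $|\bar Y_i-u(x_i)|>2b_i$.

**(4.2) Lemma.** *For all $h,u\in\Theta$,*

$$\frac{\|h-u\|^2}{36\tau}-\frac12\le E_hN(u)\le\frac{\|h-u\|^2}{\tau}+1 .$$

*Proof.* Write $\Delta=(h-u)^2$. If $\Delta(x_i)>18i\tau$, then $\Delta(x_i)>9b_i^2$, and subject $i$ is counted with conditional probability at least $1/2$, by (4.1). For $i>n/H$ we have $18i\tau>1\ge\Delta$. So

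$$E_hN(u)\ge\tfrac12\sum_{i\ge1}\lambda\{\Delta>18i\tau\},$$

and (2.8) gives the lower bound.

If $\Delta(x_i)\le i\tau$, subject $i$ is counted with conditional probability at most $1/n$. So $E_hN(u)\le\sum_{i\ge1}\lambda\{\Delta>i\tau\}+1$, which gives the upper bound. □

**Claim (a).** Use Corollary 2.5 with $N=N(f)$ and $t=1$. By Lemma 4.2,

$$(1-e^{-1})\Big(\frac{R_n}{36\tau}-\frac12\Big)\le a_n+1 .$$

Hence $R_n\le75\tau(a_n+1)$, which proves (a).

**Claim (b).** Let $M=\#\{i:r_i\ge r\}$. Plainly $M\le n/r$. For the other inequality, put

$$f\equiv\frac12,\qquad\delta=\frac1{2\sqrt r},\qquad\omega=\min\Big\{\frac12,\ \sqrt{\frac r{2n}},\ \frac1M\Big\}.$$

Under the prior $\nu$, the values of $h$ on the cells of order $k$ are independent, equal to $1/2+\delta$ with probability $\omega$ and to $1/2$ otherwise. Let $\pi$ give mass $1/2$ to $f$ and $1/2$ to $\nu$. Then $a_n\le\log2$.

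As $k\to\infty$, the subjects fall in distinct cells with probability tending to 1. On that event,

$$p_\nu/p_f=\prod_i(1+z_i),\qquad z_i=\omega(L_i-1),$$

where $L_i$ is the likelihood ratio of $1/2+\delta$ to $1/2$ for subject $i$. The subjects with $r_i\ge r$ contribute at least $(1-\omega)^M\ge e^{-2}$ to the product.

For the other subjects, the $z_i$ are independent with mean 0, and

$$Ez_i^2=\omega^2\big[(1+1/r)^{r_i}-1\big]\le2\omega^2r_i/r .$$

These variances add up to at most 1. So the sum of $-z_i+z_i^2$ over these subjects has mean absolute value at most 2, and is at most 4 with probability at least $1/2$. By (2.9), $p_\nu/p_f\ge e^{-6}$ with probability at least $1/2-o(1)$.

Under the posterior for $\nu$, cells without data keep their prior law. So the posterior mean of $\|h-f\|^2$ under $\nu$ is at least $\omega\delta^2(1-n2^{-k})$. Letting $k\to\infty$ and using the hypothesis, we get $\omega\le C\Gamma r/n$ for an absolute constant $C$.

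If $r\le cn/\Gamma^2$ with $c$ small, this bound is below both $1/2$ and $\sqrt{r/(2n)}$. Hence $1/M=\omega\le C\Gamma r/n$. □

Part (a) has little to do with coins. Let $\{Q_\theta\}$ be a dominated family with jointly measurable densities, indexed by a separable metric space with metric $d\le1$. Suppose a response at $x$ has law $Q_{f(x)}$, and define $K(f,h)$ as the $\lambda$-average of the Kullback–Leibler divergences.

**(4.3) Proposition.** *Let $D\ge1/2$. Suppose that for each $r\le n$ there is an estimate $\hat\theta$, based on $r$ draws from $Q_\theta$, with*

$$Q_\theta^{\,r}\{r\,d^2(\hat\theta,\theta)>D\log(2n)\}\le1/n\qquad\text{for all }\theta .$$

*Then, in the Zipf design, for every prior and every $f$,*

$$E_f\iint d^2(h(x),f(x))\,\lambda(dx)\,\tilde\pi_n(dh)\le75D\,(1+\log n)^2\,\frac{a_n+1}n .$$

*Proof.* Lemmas 2.1 and 2.2 and Corollary 2.5 hold as before. Multiply $b_i^2$ and $\tau$ by $2D$, and replace $\bar Y_i$ by $\hat\theta$. Lemma 4.2 uses only (4.1), the triangle inequality and $d\le1$. □

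For normal responses with unit variance, take $d=\min(1,|\theta-\theta'|)$ and $D=2$.

## 5. Proof of Theorem 1.9: the upper bounds

Write $a=n\varepsilon^2$. The thresholds are again equally spaced, but the chance of a false alarm now varies from subject to subject.

**Claim (a), upper bound.** Fix $\gamma\in(0,1)$. Put $\Lambda=\log(1/\varepsilon)$ and $\tau=(1+\gamma)^4\Lambda^2/n$. Take one subject for each integer $i$ with $\gamma a\le i\le1/\tau$, and set

$$t_i=\log\frac i{\gamma a}+\gamma\Lambda,\qquad r_i=\Big\lceil\frac{(1+\gamma)^2t_i}{2i\tau}\Big\rceil .$$

For large $n$ we have $\gamma a\ge1$ and $\log[1/(\gamma a\tau)]\le2\Lambda$. Comparison with integrals gives

$$\sum_i\frac1i\le2\Lambda+1,\qquad\sum_i\frac{t_i}i\le2(1+\gamma)\Lambda^2+O(\Lambda).$$

So $\sum_ir_i\le[(1+\gamma)^3\Lambda^2+O(\Lambda)]/\tau\le n$ for large $n$, and the design is feasible.

Subject $i$ raises an alarm if $|\bar Y_i-f(x_i)|>\sqrt{i\tau}/(1+\gamma)$. By (2.7),

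$$E_fN\le\sum_i2e^{-t_i}\le2\gamma a\,\varepsilon^\gamma(2\Lambda+1)=o(a).$$

If $(h-f)^2(x_i)>i\tau$, the conditional $P_h$-chance of no alarm is at most $2e^{-\gamma^2t_i}\le2\varepsilon^{\gamma^3}$. By (2.8), uniformly in $h$ and $f$,

$$E_hN\ge(1-2\varepsilon^{\gamma^3})\big(\|h-f\|^2/\tau-\gamma a-1\big).$$

Fix $t>0$. Corollary 2.5 shows that, uniformly over pairs with $a_n\le a$,

$$R_n\le\tau a\Big[\gamma+\frac1{1-e^{-t}}+o(1)\Big].$$

Here $\tau a=(1+\gamma)^4\varepsilon^2\Lambda^2$. Let $t\to\infty$ and $\gamma\to0$. □

**Claim (b).** Let $\rho=C\varepsilon$, with $C$ to be chosen. Put $\tau=\rho^p/a$ and $\delta_i=(i\tau)^{1/p}$. Take one subject for each integer $i$ with $a\le i\le1/\tau$, and set

$$t_i=2+2\log(i/a),\qquad r_i=\lceil2t_i/\delta_i^2\rceil .$$

Since $2/p>1$ and $a\ge1$,

$$\sum_ir_i\le3\rho^{-2}\sum_{i\ge a}t_i(a/i)^{2/p}\le C_p'\,a/\rho^2 .$$

This is at most $n$ if $C^2=C_p'$.

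Subject $i$ raises an alarm if $|\bar Y_i-f(x_i)|>\delta_i/2$. By (2.7), $\bar Y_i$ misses its conditional mean by $\delta_i/2$ or more with chance at most $2e^{-2}(a/i)^2<1/2$. Therefore $E_fN\le a$, and by (2.8),

$$E_hN\ge\tfrac12\big(\|h-f\|_p^p/\tau-2a\big).$$

Corollary 2.5 with $t=1$ bounds the risk by $9\tau a=9C^p\varepsilon^p$. □

## 6. Proof of Theorem 1.9: the lower bound

We outline the argument first. The prior has an atom at $f$. The rest of its mass goes to functions that differ from $f$ by $\delta$ on a random fraction $\omega$ of the cells, where $\omega\delta^2=\rho^2$. A cell is nearly useless for detecting such a change until it has been observed about $\log(1/\omega)/(2\delta^2)$ times. After that, it can lower the log Bayes factor by only about $\omega$. No plan can afford enough well-observed cells at every scale $\delta$.

A sequential plan might try to concentrate on cells that look suspicious. To prevent this, $f$ is itself made random, and the changes are chosen to preserve its law.

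**The construction.** Fix $0<\gamma\le1/20$. In this section, $C$ and $c$ are positive constants that depend only on $\gamma$, and $\rho>0$ is small in terms of $\gamma$. Now $\Lambda$ will denote $\log(1/\rho)$. Let $\mathcal J$ be the set of integers $j$ with $2\Lambda\le j\le2(1-\gamma)\Lambda/\gamma$. Put

$$\omega_j=e^{-\gamma j},\qquad\delta_j^2=\frac{\rho^2}{\omega_j},\qquad s_j=\frac{(1-2\gamma)^3}{2}\cdot\frac{\log(1/\omega_j)}{\delta_j^2}.\tag{6.1}$$

For $j\in\mathcal J$, both $\omega_j$ and $\delta_j^2$ are at most $\rho^{2\gamma}$.

Let $I=[1/2-\gamma,1/2+\gamma]$. Let $g$ be $1-\gamma$ times the uniform density on $I$, plus $\gamma$ times the uniform density on $[0,1]$. Thus $\gamma\le g\le1/\gamma$.

Cut $I$ into intervals of length $2\delta_j$ and a shorter remainder. Let $\sigma_j$ exchange the two halves of each full interval by translation, and fix the rest of $[0,1]$. Then $\sigma_j$ is an involution which preserves the measure $g(\theta)\,d\theta$. It moves a set of $g$-probability at least $1-3\gamma/2$, each point by exactly $\delta_j$.

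Let $F$ be constant on the cells $z$ of order $k$, with independent values $F_z$ drawn from $g$. Given $F$, define a prior $\nu_j$ by making $h_z=\sigma_jF_z$ with probability $\omega_j$, and $h_z=F_z$ otherwise, independently over cells.

Fix a sequential plan and run it with $f=F$. Write $\mathbf P$ and $\mathbf E$ for the joint law of $F$ and the data, the seed being counted as part of the data. Suppose cell $z$ receives $T_z$ observations, with $S_z$ successes. Put $l_z(\theta)=\theta^{S_z}(1-\theta)^{T_z-S_z}$. The Bayes factor is

$$B_j=\frac{p_{\nu_j}}{p_F}=\prod_z\big[1+\omega_j(L_{zj}-1)\big],\qquad L_{zj}=\frac{l_z(\sigma_jF_z)}{l_z(F_z)}.\tag{6.2}$$

Whatever the plan, the $F_z$ are conditionally independent given the data, with densities proportional to $g\,l_z$. Write $\mathbf P'$ and $\mathbf E'$ for this conditional law.

**(6.3) Lemma.** *Fix $j\in\mathcal J$ and a cell with $1\le T_z<s_j$, and drop the subscripts. Put $x=T\delta^2$, $U=\omega^{-(1-\gamma)}$ and $L^*=\min(L,U)$. Then*

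(a) $0\le\mathbf E'(1-L^*)\le Cx\,\omega^{c}$;

(b) $\mathbf E'(L^*-1)^2\le CxU$.

*Proof.* Let $Z=|S-TF|/\sqrt T$. If $\theta$ has the beta$(S+1,T-S+1)$ law and $v>S/T$, then

$$P\{\theta>v\}=P\{\mathrm{bin}(T+1,v)\le S\}\le P\{\mathrm{bin}(T,v)\le S\}\le e^{-2(Tv-S)^2/T}.$$

The other tail is handled by symmetry. The conditional density of $F$ is at most $\gamma^{-2}$ times the beta density, so

$$\mathbf P'\{Z>w\}\le Ce^{-2w^2}\qquad\text{for }w\ge0.\tag{6.4}$$

Let $\kappa=4/(1-2\gamma)^2$. On $I$ we have $|(\log l)'(\theta)|\le\kappa|S-T\theta|$ and $|(\log l)''|\le\kappa T$. Either $L=1$, or $F$ and $\sigma F$ are points of $I$ at distance $\delta$. By Taylor's theorem,

$$|\log L|\le\kappa\sqrt x\,Z+\kappa x/2 .\tag{6.5}$$

*Claim (a).* Since $\sigma$ is an involution preserving $g(\theta)\,d\theta$, a change of variables shows

$$\mathbf E'L=1,\qquad\mathbf E'[L\,1\{L>U\}]=\mathbf P'\{1/L>U\}.$$

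Thus $\mathbf E'(1-L^*)=\mathbf E'(L-U)^+$ lies between 0 and $\mathbf P'\{|\log L|>\log U\}$.

Put $y=\log(1/\omega)\ge1$. By (6.1), $\kappa x/2\le(1-2\gamma)y$, while $\log U=(1-\gamma)y$. So $|\log L|>\log U$ forces $\kappa\sqrt x\,Z>\gamma y$. By (6.4), this has chance at most $Ce^{-2A}$, where $A=\gamma^2y^2/(\kappa^2x)$. Since $x\le y$,

$$e^{-2A}\le A^{-1}e^{-A}\le Cx\,e^{-\gamma^2y/\kappa^2}.$$

*Claim (b).* If $x\ge1$, then $\mathbf E'(L^*-1)^2\le U\,\mathbf E'L+1\le2xU$. If $x<1$, then (6.5) gives

$$|L^*-1|\le|L-1|\le C\sqrt x\,(1+Z)e^{\kappa Z},$$

and (6.4) completes the proof. □

Let $M(s)$ be the number of cells with $T_z\ge s$.

**(6.6) Lemma.** *For each $j\in\mathcal J$ there is a random variable $W_j$ with*

$$-\log B_j\le\frac{\omega_jM(s_j)}{1-\omega_j}+W_j,\qquad\mathbf E|W_j|\le C\rho^{c}(1+n\rho^2).$$

*Proof.* Drop the subscript $j$. Each factor in (6.2) is at least $1-\omega$, which accounts for the cells with $T_z\ge s$. Cells without data contribute a factor 1. For the remaining cells, replace $L_z$ by the smaller $L_z^*$ and use (2.9). This gives the first inequality, with

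$$W=\omega\sum(1-L_z^*)+\omega^2\sum(L_z^*-1)^2 ,$$

the sums being over cells with $1\le T_z<s$.

Condition on the data. The range of summation is then fixed, the terms are independent, and $\omega\sum T_z\delta^2\le n\rho^2$. By Lemma 6.3, the first part of $W$ has mean between 0 and $C\omega^cn\rho^2$, and variance at most $C\omega^\gamma n\rho^2$. The second part is nonnegative, with mean at most $C\omega^\gamma n\rho^2$. Finally, $\omega\le\rho^{2\gamma}$. □

The next lemma says that some scale must be neglected.

**(6.7) Lemma.** *Let $q_j=j/\sum_{i\in\mathcal J}i$. For all possible data,*

$$\sum_{j\in\mathcal J}q_j\,\omega_jM(s_j)\le\frac{n\rho^2}{(1-2\gamma)^5\Lambda^2}.$$

*Proof.* We have $s_{j+1}/s_j=(1+1/j)e^{-\gamma}$ and $j\ge2\Lambda$. So $s_j-s_{j+1}\ge\gamma(1-\gamma)s_j$ when $\rho$ is small. Since $M$ is nonincreasing,

$$n=\int_0^\infty M(s)\,ds\ge\sum_{j\in\mathcal J}M(s_j)(s_j-s_{j+1})\ge\frac{(1-\gamma)(1-2\gamma)^3\gamma^2}{2\rho^2}\sum_{j\in\mathcal J}j\,\omega_jM(s_j).$$

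As $\rho\to0$, $\gamma^2\sum_{j\in\mathcal J}j=(2+o(1))(1-2\gamma)\Lambda^2$. The lemma follows because $1-\gamma>1-2\gamma$. □

**Claim (a) of Theorem 1.9, lower bound.** Put $a=n\varepsilon^2$ and $\rho=(1-2\gamma)^3\varepsilon\log(1/\varepsilon)$, so $\Lambda/\log(1/\varepsilon)\to1$. Given $F$, let $\pi_F$ put mass $e^{-a}$ at $F$ and divide the rest equally among the $\nu_j$, $j\in\mathcal J$. Then $a_n(\pi_F,F)\le a$. The estimates that follow are uniform over plans.

By Lemma 6.7, there is an index $j$, depending on the data, with

$$\omega_jM(s_j)\le(1-2\gamma+o(1))\,a .$$

By Lemma 6.6,

$$\mathbf E\sum_{j\in\mathcal J}|W_j|\le C\Lambda\rho^c(1+n\rho^2)=o(a).$$

Hence $\max_jB_j\ge e^{-(1-\gamma)a}$ with probability tending to 1. On that event, the posterior weight of the atom is at most $2|\mathcal J|e^{-\gamma a}$. This tends to 0, because $|\mathcal J|=O(\log n)$ and $a/\log\log n\to\infty$.

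It remains to bound the loss under the other components. At most $n$ cells have data. Choose $k=k(n)$ large enough that the following holds with probability tending to 1: for every $j\in\mathcal J$, at least a fraction $1-2\gamma$ of the cells have no data and have $\sigma_jF_z\ne F_z$. The law of large numbers permits this.

Under the posterior for $\nu_j$, each such cell has $E(h_z-F_z)^2=\omega_j\delta_j^2=\rho^2$. Therefore

$$\mathbf E\,R_n(\pi_F,F)\ge(1-2\gamma-o(1))\rho^2 .$$

Some value of $F$ does at least as badly as the average. So

$$\liminf\frac{R^*(n,\varepsilon)}{\varepsilon^2\log^2(1/\varepsilon)}\ge(1-2\gamma)^7 .$$

Let $\gamma\to0$. With Section 5, this proves Theorem 1.9. □

## 7. Proof of Theorem 1.10

**Claim (a).** With $N(u)$ and $\tau$ as in Section 4, put

$$\hat\rho(u)^2=36\tau\big[2N(u)+2\log(1/\alpha)+1/2\big].$$

Let $m=E_fN(u)$. By (2.6), $E_fe^{-N(u)}\le e^{-m/2}$. So, by Markov's inequality, $m\le2N(u)+2\log(1/\alpha)$ with probability at least $1-\alpha$. The lower bound in Lemma 4.2 now gives (1.11). The upper bound in that lemma, with $\tau\le H^2/(2n)$, gives the estimate for $E_f\hat\rho(u)^2$.

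**Claim (b).** Use the construction of Section 6, with $\gamma=1/20$ and $\rho=2b(\log n)/\sqrt n$. Then $n\rho^2/\Lambda^2\to16b^2$. Take expectations in Lemma 6.7. For large $n$ there is a nonrandom $j$ with $\mathbf E\,\omega_jM(s_j)\le30b^2$. Since $(1-B)^+\le(-\log B)^+$, Lemma 6.6 gives

$$\mathbf E(1-B_j)^+\le60b^2+o(1)\le(1-\alpha)/4,$$

provided $b$ is small and $n$ is large.

Let $\mathbf Q$ be the law under which $F$ is drawn as before, $h$ is drawn from $\nu_j$, and the data are generated from $h$. The $\mathbf Q$-law of $F$ and the data has density $B_j$ with respect to $\mathbf P$. By the law of large numbers, $k$ can be chosen so that $\mathbf Q\{\|h-F\|<\rho/2\}\le(1-\alpha)/4$.

Apply (1.11) with truth $h$ and $u=F$:

$$\mathbf Q\{\hat\rho(F)<\rho/2\}\le\alpha+(1-\alpha)/4 .$$

Passing from $\mathbf Q$ to $\mathbf P$ adds at most $\mathbf E(1-B_j)^+$ to this probability. Hence $\mathbf P\{\hat\rho(F)\ge\rho/2\}\ge(1-\alpha)/2$, and the same inequality holds for at least one value of $F$. □
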